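# On the Price of Forgetting in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On any one interval of rounds $I$ chosen in advance, adaptive gradient descent has regret $O(D\sqrt{V_I})$, where $D$ is the diameter of the domain and $V_I$ is the sum of the squared gradient norms in $I$. Strongly adaptive algorithms match this on all intervals at once up to logarithmic factors, but they add a term proportional to a global gradient bound $G$. We show that this term cannot be removed, and we determine how it trades against the leading term. Over $T$ rounds, regret $\rho D\sqrt{V_I}+cDG$ on every interval requires $\rho^2e^c=\Omega(\sqrt T)$. Conversely, this condition suffices, up to a constant factor, whenever $\rho\ge400\ln T$. The same obstruction settles the gradient-adaptive form of the problem of learning with an unknown discount factor: the price of not knowing the factor is $\tilde\Theta(T^{1/4})$, and the lower bound needs only two candidate factors. The lower bounds extend the counterexample of Reddi, Kale and Kumar for Adam to all algorithms. The optimal algorithm uses a running maximum, as their AMSGrad does.

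## 1 Introduction

An online learner in a changing environment has to discard old information, and there are two standard ways to measure how well it does so. *Interval regret* compares the learner with the best fixed point on each interval of rounds (Hazan & Seshadhri, 2009; Daniely et al., 2015). *Discounted regret* gives weight $\beta^k$ to a loss that is $k$ rounds old. If the interval is known, scale-free versions of AdaGrad have regret that depends only on the gradients inside it (Duchi et al., 2011; Orabona & Pál, 2018). If $\beta$ is known, the regret can likewise be bounded by the discounted gradients alone (Zhang et al., 2024). Learners of the latter kind are closely related to Adam (Ahn et al., 2024).

It is natural to want these guarantees without knowing the interval or the discount factor. For intervals, Cutkosky (2020) obtained regret $\tilde O(D\sqrt{V_I}+DG)$. Later work treats full-matrix bounds (Lu et al., 2022) and gradient variation (Xie et al., 2026). For discounting, Zhang et al. (2024) left the online choice of $\beta$ open. Yang et al. (2026a) obtained the worst-case bound $O(DG\sqrt{\log T/(1-\beta)})$ for a continuum of factors at once, and Yang et al. (2026b) derived uniform discounted guarantees from strongly adaptive algorithms. As far as we know, all of these results retain a Lipschitz bound $G$ that is not local to the interval or the discount window. One large gradient thus weakens the guarantee forever, and it has been unclear whether this is necessary.

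We resolve this question using an idea of Reddi, Kale & Kumar (2018). They showed that Adam can have linear regret when rare large gradients point one way and frequent small gradients point the other, and they repaired it with a running maximum. Their analysis concerns particular update rules and ordinary regret. We observe that a local regret guarantee *forces* every algorithm to follow the small gradients as Adam does. This leads to the following results.

- We determine the trade-off between the local and the global term in interval regret. For every leading factor $\rho\ge400\ln T$, the best coefficient of $DG$ is $\max\{0,\ln(\sqrt T/\rho^2)\}$ up to an additive constant. With no global term, the best leading factor is $\Theta(T^{1/4})$.
- We show that matching the tuned discounted bound for all $\beta$ costs a factor between $\Omega(T^{1/4})$ and $O((T\log T)^{1/4})$.
- We show that even the classical $\sqrt{|I|}$ bound costs a factor $\Theta(T^{1/6})$ if it must use the Lipschitz constant of the interval itself.

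The closest impossibility results we know have different causes. Chen et al. (2021) rule out certain interval bounds when loss ranges differ across experts. Cutkosky & Boahen (2017) exploit unexpectedly large gradients on unbounded domains. Our lower bounds hold on $[0,1]$, even if the learner is told that all gradients lie in $[-1,1]$.

## 2 Preliminaries

**Notation.** Norms are Euclidean, $\Pi_{\mathcal F}$ is projection onto $\mathcal F$, and $0/0=0$. For vectors $g_1,\dots,g_T$, an interval $I\subseteq[1,T]$ of integers and $\beta\in(0,1]$, let
$$
V_I=\sum_{t\in I}\|g_t\|^2,\qquad L_I=\max_{t\in I}\|g_t\|,\qquad G_t=\max_{s\le t}\|g_s\|,\qquad V_t^\beta=\sum_{s\le t}\beta^{2(t-s)}\|g_s\|^2 .
$$

**Optimization setup.** The feasible set $\mathcal F\subset\mathbb R^d$ is convex and compact, with diameter $D>0$. The horizon $T\ge2$ is known. In round $t$ the learner plays $x_t\in\mathcal F$, suffers a convex loss $f_t(x_t)$ and observes $g_t\in\partial f_t(x_t)$. Its interval regret and discounted regret are
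$$
R_I=\sup_{u\in\mathcal F}\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big),\qquad
R_t^\beta=\sup_{u\in\mathcal F}\sum_{s\le t}\beta^{t-s}\big(f_s(x_s)-f_s(u)\big).
$$

**Local guarantees.** For $\rho\ge1$ and $c\ge0$, call an algorithm *$(\rho,c)$-adaptive* if, for every loss sequence and every interval $I=[a,b]$,
$$
R_I\le\rho D\sqrt{V_I}+cDG_b. \tag{1}
$$
When $c=0$, gradients from before the interval do not appear in the guarantee.

Our lower bounds hold on every $\mathcal F$ and use only linear losses. They also apply to randomized algorithms whose guarantees hold in expectation on each fixed sequence. Our algorithms are deterministic and need no bound on the gradients.

## 3 The Impossibility of Forgetting the Scale

Take $\mathcal F=[0,1]$ and suppose that (1) holds with $c=0$. On $\ell$ consecutive gradients equal to $-\delta$, the regret is at most $\rho\delta\sqrt\ell$. Once $\ell\ge4\rho^2$, the learner's average position on these rounds must be at least $1/2$. This is true after any history, and however small $\delta$ is.

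Now interrupt the run at a random time with the gradient $+1$. The learner loses at least $1/2$ in expectation, having gained at most $\delta\ell$. For small $\delta$, repeating this cycle $N\approx T/\rho^2$ times gives regret of order $N$ against the point $0$. But (1) allows only order $\rho\sqrt N$, so $\rho$ must be at least of order $T^{1/4}$.

When $c>0$, the learner may ignore small gradients of total size about $c$. The adversary then needs longer runs, which it can afford only with probability about $e^{-c}$. Choosing the gradient sizes and the interruption time together gives the following bound.

**Theorem 1.** *Every $(\rho,c)$-adaptive algorithm satisfies*
$$\rho^2e^c\ge\sqrt T/160 .$$

We give all proofs in the appendix. Theorem 1 shows that no constant multiple of $DG$ avoids the factor $T^{1/4}$. If $\rho$ is polylogarithmic, then $c\ge(\frac12-o(1))\ln T$.

Discounting forces the same behavior, once enough time has passed since the last large gradient.

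**Theorem 2.** *Let $\beta\in(0,1)$, $\rho\ge1$ and $k=\lceil\frac2{1-\beta}\ln\frac2{1-\beta}\rceil$. Suppose an algorithm guarantees $R_t^\gamma\le\rho D\sqrt{V_t^\gamma}$ for all $t\le T$ and both $\gamma\in\{\beta,1\}$. Then*
$$\rho\ge\tfrac19\min\big\{T^{1/4},\sqrt{T/k}\big\}.$$

For either factor alone, $\rho=\sqrt2$ is attainable by applying Lemma 2 of the appendix to the vectors $\gamma^{-t}g_t$. Serving both $0.9$ and $1$, for example, costs $\Omega(T^{1/4})$.

One might hope to escape by weakening $\sqrt{V_I}$ to $L_I\sqrt{|I|}$. This only changes the exponent.

**Theorem 3.** *If $\rho\ge1$ and an algorithm guarantees $R_I\le\rho DL_I\sqrt{|I|}$ on every interval, then $\rho\ge T^{1/6}/4$.*

## 4 An Optimal Algorithm with Long-Term Memory: MaxMix

We now match Theorem 1. Our algorithm combines a slow learner $z_t$ with a fast learner $y_t$. The slow learner is a conventional strongly adaptive method, given in Lemma 3. Its regret on $I=[a,b]$ is $O(\log T)\cdot D(\sqrt{V_I}+G_b)$, which is already good enough unless the gradients in $I$ are small. Accordingly, call $[a,b]$ *quiet* if
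$$V_{[a,b]}\le G_b^2/4 .$$
The fast learner is gradient descent with a large step size, and it has regret at most $DG_b/2$ on quiet intervals.

The difficulty is that trusting the fast learner exposes us to the next large gradient. We therefore treat the trust $p_t$ placed in it as wealth, measured in units of $DG_t$. Apart from occasional small refills, this wealth grows only by what has actually been gained over the slow learner.

> **Algorithm 1 (MaxMix).**
>
> **Input:** $\varepsilon\in(0,1]$ and an integer $m\ge1$.
>
> Set $y_1\in\mathcal F$, $q_1=0$, $p_1=\varepsilon$, $G_0=0$ and $r=0$. For $t=1,\dots,T$:
>
> 1. Get $z_t$ from the slow learner and play $x_t=z_t+p_tq_t(y_t-z_t)$.
> 2. Observe $g_t$, pass it to the slow learner, and set $G_t=\max\{G_{t-1},\|g_t\|\}$.
> 3. Set $d_t=\langle g_t,z_t-y_t\rangle/(DG_t)$ and $h_t=q_td_t$.
> 4. Set $y_{t+1}=\Pi_{\mathcal F}(y_t-2Dg_t/G_t)$ and $q_{t+1}=\Pi_{[0,1]}(q_t+2d_t)$.
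> 5. Set $p_{t+1}=\min\{1,p_t(1+h_t)\}$.
> 6. *Refill:* if $m$ divides $t$ and $[r+1,t]$ is not quiet, replace $p_{t+1}$ by $\max\{p_{t+1},\varepsilon\}$ and set $r=t$.

The running maximum has the same role as in AMSGrad: because $G_t$ never decreases, the changes of wealth telescope. The auxiliary weight $q_t$ keeps the wealth from draining away on quiet intervals.

Protecting a benchmark by giving its competitor a small initial weight is due to Even-Dar et al. (2008); see also Kapralov & Panigrahy (2011) and Sani et al. (2014). Replenishing weights goes back to Herbster & Warmuth (1998). The sharp trade-off comes from the timing of the refills. They are at least $m$ rounds apart, and each is charged to the gradients seen since the previous one.

**Theorem 4.** *Suppose $\rho\ge400\ln T$, $c\ge0$ and $\rho^2e^c\ge70\sqrt T$. Then a $(\rho,c)$-adaptive algorithm exists. For $c\ge2$, one can use MaxMix with $\varepsilon=e^{2-c}$ and $m=\lfloor\rho^2\rfloor$. Moreover, for every $T$, restarting adaptive gradient descent every $\lceil\sqrt T\rceil$ rounds is $(3T^{1/4},0)$-adaptive.*

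Taking logarithms in Theorems 1 and 4 gives the trade-off.

**Corollary 1.** *For $\rho\ge400\ln T$, let $c^*$ be the infimum of all $c$ for which a $(\rho,c)$-adaptive algorithm exists. Then*
$$\Big|\,c^*-\max\Big\{0,\ \ln\frac{\sqrt T}{\rho^2}\Big\}\Big|\le6 .$$

### 4.1 Extension: the other two benchmarks

The exponents in Theorems 2 and 3 are also optimal. Discounting needs care when gradients decay geometrically, since very old rounds can then matter even for small $\beta$. Our algorithm estimates the relevant discount factor from the decay of the gradient norms.

**Theorem 5.** *There is an algorithm such that, simultaneously for all $\beta\in(0,1]$ and $t\le T$,*
$$R_t^\beta\le O\big((T\ln T)^{1/4}\big)\cdot D\sqrt{V_t^\beta}.$$

**Theorem 6.** *There is an algorithm such that, on every interval $I$,*
$$R_I\le\big(3T^{1/6}+480\ln T\big)\,DL_I\sqrt{|I|}.$$

## 5 Discussion

At a logarithmic cost, a learner can forget which point used to be best. Forgetting how large the gradients used to be has a polynomial cost. The failure that Reddi et al. found in Adam therefore reflects a constraint on all online algorithms, and their remedy, a running maximum, is enough to reach the optimal trade-off.

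Two gaps remain. Theorems 2 and 5 differ by a factor of order $(\ln T)^{1/4}$, and we have not determined the trade-off for $\rho<400\ln T$.

# Appendix

**Conventions for the lower bounds.** Choose $v_0,v_1\in\mathcal F$ at distance $D$, and let $\xi(x)=\langle v_1-v_0,x-v_0\rangle/D^2$. By Cauchy–Schwarz, both $\xi$ and $1-\xi$ are at most $1$ on $\mathcal F$, so $\xi(\mathcal F)=[0,1]$. We use the losses $f_t=Dg_t\xi$ with scalars $g_t\in[-1,1]$. Their gradients have norm $|g_t|$.

After dividing by $D$, we may therefore assume $\mathcal F=[0,1]$ and $f_t(x)=g_tx$. We may also assume that the learner is deterministic, since replacing $x_t$ by its mean over the internal randomness preserves its expected loss.

**Conventions for the upper bounds.** We rescale so that $D=1$ and fix $u\in\mathcal F$. By convexity it suffices to bound sums of $\langle g_t,x_t-u\rangle$, and we call these sums regret. Each term is at most $\|g_t\|$. We write $K=60\ln T$, and we use the inequality $\ln(1+h)\ge h-h^2$ for $|h|\le1/2$.

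## A Proof of Theorem 1

Define
$$
n=\lceil4\rho^2\rceil+1,\qquad \kappa=\tfrac12e^{-c-2},\qquad \ell=\Big\lceil\frac{n+1}{\sqrt\kappa}\Big\rceil .
$$
Then $n+1\le7\rho^2$ and $\ell\le8\rho^2/\sqrt\kappa$. We will show that
$$T\le112\rho^4/\kappa^2 . \tag{2}$$
This proves the theorem because $448e^4<160^2$. If $T<2\ell$, then (2) is immediate, so assume $T\ge2\ell$.

**The small gradients.** Set
$$
\sigma_j=\frac{n(n+1)}{(n+j)(n+j+1)}\quad(0\le j\le\ell),\qquad
\delta_j=\frac{\sigma_{j-1}-\sigma_j}{\sigma_j+\kappa}\quad(1\le j\le\ell).
$$
We have $\sigma_0=1$ and $\sigma_\ell\le(n+1)^2/\ell^2\le\kappa$. Also $0<\delta_j\le\sigma_{j-1}/\sigma_j-1=2/(n+j-1)$, and hence
$$\sum_{j=1}^\ell\delta_j^2\le\frac4{n-1}\le\frac1{\rho^2}. \tag{3}$$
Since $\delta_j\ge\ln(1+\delta_j)=\ln\frac{\sigma_{j-1}+\kappa}{\sigma_j+\kappa}$, telescoping gives
$$\sum_{j=1}^\ell\delta_j\ge\ln\frac1{2\kappa}=c+2. \tag{4}$$

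**One cycle.** Fix any history after which at least $\ell$ rounds remain. Let $w_1,\dots,w_\ell$ be the points that the learner would play if the next gradients were $-\delta_1,\dots,-\delta_\ell$. Apply (1) to these rounds with comparator $1$. By (3), and because all gradients are at most $1$ in magnitude,
$$\sum_j\delta_j(1-w_j)\le1+c .$$
Together with (4), this gives $\sum_j\delta_jw_j\ge1$.

The actual gradients are chosen as follows. Draw $\tau\in\{1,\dots,\ell,\infty\}$ independently of the history, with $\Pr[\tau>j]=\sigma_j$ for $0\le j\le\ell$. The cycle lasts $\min\{\tau,\ell\}$ rounds. Its $j$th gradient is $-\delta_j$ if $j<\tau$, and $1$ if $j=\tau$.

If step $j$ is reached, the learner plays $w_j$ there. Its expected loss in the cycle is therefore
$$
\sum_{j=1}^\ell w_j\big(\sigma_{j-1}-\sigma_j-\sigma_j\delta_j\big)=\kappa\sum_{j=1}^\ell\delta_jw_j\ge\kappa .
$$
The expected length of the cycle is $\sum_{j=0}^{\ell-1}\sigma_j\le n+1$. By (3), its squared gradients sum to at most $2$.

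**The whole sequence.** Start a new cycle whenever the previous one has ended and at least $\ell$ rounds remain. Fill the remaining rounds with zero gradients. Let $N$ be the expected number of cycles.

Whether a cycle starts depends only on earlier cycles, so we can sum the conditional bounds above. The cycles occupy more than $T-\ell\ge T/2$ rounds, which gives
$$T\le2(n+1)N\le14\rho^2N .$$
The comparator $0$ has loss zero. Applying (1) to $[1,T]$ and using Jensen's inequality,
$$\kappa N\le\rho\sqrt{2N}+c .$$
One of the two terms on the right is at least $\kappa N/2$. Thus $N\le\max\{8\rho^2/\kappa^2,\,2c/\kappa\}=8\rho^2/\kappa^2$, where we used $c\le1/\kappa$. This proves (2). ∎

## B Proofs of Theorems 2 and 3

Both proofs use a simpler cycle of exactly $\ell$ rounds. Take positive $\delta_1,\dots,\delta_\ell$ with sum at most $1/4$, and draw $\tau$ uniformly from $\{1,\dots,\ell\}$. The $j$th gradient is $-\delta_j$ for $j<\tau$, is $1$ for $j=\tau$, and is $0$ for $j>\tau$.

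As before, let $w_j$ be the learner's plays along the uninterrupted continuation $-\delta_1,\dots,-\delta_\ell$. If
$$\sum_{j=1}^\ell(1-w_j)\le\ell/2, \tag{5}$$
then the expected loss in the cycle is at least $\frac1\ell\sum_jw_j-\sum_j\delta_j\ge\frac14$. In both proofs, rounds left over at the end receive zero gradients.

**Proof of Theorem 2.** Let $\ell=\lceil9\rho^2\rceil$, $\theta=(1-\beta)/4$ and $\delta_j=\theta\beta^j$. Precede each cycle by $k$ zero gradients. The choice of $k$ ensures $\beta^k/(1-\beta)\le\theta$.

Consider the $\beta$-discounted guarantee at the end of the uninterrupted continuation, and divide it by $\theta\beta^\ell$. Each of the last $\ell$ weighted gradients becomes $-1$. The earlier weighted gradients have total magnitude at most $\beta^k/((1-\beta)\theta)\le1$. With comparator $1$, we get
$$
\sum_j(1-w_j)\le1+\rho\sqrt{\ell+1}\le1+\frac{\ell+1/2}3\le\frac\ell2 ,
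$$
so (5) holds.

Run $N=\lfloor T/(k+\ell)\rfloor$ cycles. The undiscounted guarantee gives $N/4\le\rho\sqrt{2N}$, so $N\le32\rho^2$. Consequently
$$T<(N+1)(k+\ell)\le33\rho^2(k+10\rho^2).$$
Either $T\le660\rho^4$ or $T\le66k\rho^2$, and the theorem follows. ∎

**Proof of Theorem 3.** Let $\ell=\lceil4\rho^2\rceil\le5\rho^2$ and $\delta_j=1/(4\ell)$. The guarantee on the uninterrupted continuation gives $\sum_j(1-w_j)\le\rho\sqrt\ell\le\ell/2$, which is (5).

If $T\ge\ell$, run $\lfloor T/\ell\rfloor\ge T/(2\ell)$ cycles. The guarantee on $[1,T]$ gives $T/(8\ell)\le\rho\sqrt T$, so $\sqrt T\le40\rho^3$. The last inequality also holds if $T<\ell$. Since $40<4^3$, the theorem follows. ∎

## C Proof of Theorem 4

**Restarts, and the case $c<2$.** Restart the method of Lemma 2 in blocks of $\lceil\sqrt T\rceil$ rounds. An interval $I$ consists of an initial part of fewer than $\sqrt T$ rounds, followed by at most $2\sqrt T$ prefixes of blocks.

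By Cauchy–Schwarz, the initial part contributes at most $T^{1/4}\sqrt{V_I}$. By Lemma 2 and Cauchy–Schwarz, the prefixes contribute at most $2T^{1/4}\sqrt{V_I}$. So this method is $(3T^{1/4},0)$-adaptive. If $c<2$, the hypothesis gives $\rho^2\ge70e^{-2}\sqrt T\ge9\sqrt T$, and we are done.

From now on $c\ge2$, and we analyze MaxMix. We have $|h_t|\le|d_t|\le\|g_t\|/G_t\le1$. Hence $p_t,q_t\in[0,1]$ and $x_t\in\mathcal F$.

**Facts about quiet intervals.** Let $J$ be a quiet interval with last round $b$, and suppose $G:=G_b>0$. Every gradient in $J$ has norm at most $G/2$, so the running maximum was attained before $J$. Thus $G_t=G$ throughout $J$, and every subinterval of $J$ is quiet. Moreover,
$$|h_t|\le\tfrac12\quad(t\in J),\qquad\sum_Jh_t^2\le\sum_Jd_t^2\le\tfrac14. \tag{6}$$
Apply Lemma 1 to $y_t$ with step size $2/G$. Apply it also to $q_t$, with gradients $-d_t$, step size $2$, and comparators $1$ and $0$. This gives
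$$
\sum_J\langle g_t,y_t-u\rangle\le\frac G2,\qquad
\sum_J(1-q_t)d_t\le\frac12,\qquad
\sum_Jh_t\ge-\frac12. \tag{7}
$$
If $G=0$, then (6) and (7) hold trivially.

**Claim.** *If $t\ge0$ is a multiple of $m$, then $p_{t+1}\ge\varepsilon e^{-3/4}$.*

Let $r\le t$ be the latest refill time, or $0$ if there has been none. Then $p_{r+1}\ge\varepsilon$, which settles the case $r=t$.

If $r<t$, then $[r+1,t]$ is quiet, since no refill occurred at $t$. Let $s$ be the last index in $[r+1,t+1]$ with $p_s\ge\varepsilon$. For $s\le i\le t$ we have $p_{i+1}<\varepsilon\le1$, so $p_{i+1}=p_i(1+h_i)$. By (6) and (7),
$$\ln p_{t+1}\ge\ln\varepsilon+\sum_{i=s}^t(h_i-h_i^2)\ge\ln\varepsilon-\tfrac34 .$$
This proves the claim.

Now fix an interval $I=[a,b]$.

**Case 1: $I$ is quiet.** We may assume $G:=G_b>0$. Let $a'$ be the first integer with $a'\ge a$ such that $m$ divides $a'-1$. Fewer than $m$ rounds of $I$ precede $a'$, and they contribute at most $\sqrt{mV_I}\le\rho\sqrt{V_I}$. It remains to bound the regret on $J=[a',b]$ when this interval is nonempty.

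The function $\psi(p)=\ln p-p$ increases on $(0,1]$ and has its global maximum at $1$. So neither the cap in step 5 nor a refill can decrease $\psi$. For $t\in J$, it follows that
$$
\psi(p_{t+1})\ge\psi\big(p_t(1+h_t)\big)\ge\psi(p_t)+(1-p_t)h_t-h_t^2 .
$$
Summing, and using (6) and the claim,
$$
\sum_J(1-p_t)h_t\le\psi(1)-\psi(p_{a'})+\tfrac14\le\ln\frac1{p_{a'}}+\tfrac14\le\ln\frac1\varepsilon+1 .
$$
Since $x_t-y_t=(1-p_tq_t)(z_t-y_t)$, we have
$$\langle g_t,x_t-u\rangle=\langle g_t,y_t-u\rangle+G(1-q_t)d_t+G(1-p_t)h_t .$$
By (7), the regret on $J$ is at most $G(\ln(1/\varepsilon)+2)=cG$. This proves (1) in this case.

**Case 2: $I$ is not quiet.** Here we compare with the slow learner. Steps 5 and 6 give $p_{t+1}\le p_t+p_th_t+\varepsilon\mathbf 1[\text{refill at }t]$. Let $t_1<\dots<t_k$ be the refill times in $I$. Then
$$
\sum_I\langle g_t,x_t-z_t\rangle=-\sum_IG_tp_th_t\le\sum_IG_t(p_t-p_{t+1})+\varepsilon\sum_{j=1}^kG_{t_j}.
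$$
Because $G_t$ is nondecreasing and $p_t\in[0,1]$,
$$
\sum_IG_t(p_t-p_{t+1})=G_ap_a+\sum_{t=a+1}^b(G_t-G_{t-1})p_t-G_bp_{b+1}\le G_b .
$$
For $j\ge2$, the refill condition gives $G_{t_j}<2\sqrt{V_{[t_{j-1}+1,\,t_j]}}$. These intervals are disjoint subsets of $I$, and there are at most $T/m$ of them. By Cauchy–Schwarz,
$$\sum_jG_{t_j}\le G_b+2\sqrt{TV_I/m}.$$

Add the regret $K(\sqrt{V_I}+G_b)$ of the slow learner from Lemma 3, and use $G_b<2\sqrt{V_I}$. We obtain
$$R_I\le\big(3K+4+2\varepsilon\sqrt{T/m}\big)\sqrt{V_I}.$$
Here $3K+4\le200\ln T\le\rho/2$. Since $m\ge\rho^2/2$, we also have
$$2\varepsilon\sqrt{T/m}\le\frac{2\sqrt2\,e^2\sqrt T}{\rho e^c}\le\frac{2\sqrt2\,e^2}{70}\,\rho\le\frac\rho2 .$$
Hence $R_I\le\rho\sqrt{V_I}$. ∎

## D Proof of Theorem 5

**The algorithm.** Let $w=\lceil\sqrt{T/\ln T}\rceil$ and $W=\lceil w\ln T\rceil$, and divide the rounds into blocks of length $w$. Set $\lambda_s=\infty$ if $g_s=0$. Otherwise set
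$$
\lambda_s=\max\Big(\{0\}\cup\Big\{\frac{\ln(\|g_r\|/\|g_s\|)}{s-r}:\ r\le s-W,\ g_r\ne0\Big\}\Big).
$$
Let $\nu_s$ be the minimum of $\lfloor w\lambda_r\rfloor/w$ over the rounds $r<s$ in the same block as $s$. An empty minimum is $\infty$. Thus $\nu_s$ is known before round $s$, and it is nonincreasing within each block.

A *piece* is a maximal run of rounds in one block on which $\nu_s$ has a constant value $\nu$. If $\nu<\infty$, run a fresh copy of the method of Lemma 2 on that piece, feeding it the vectors $e^{\nu s}g_s$. If $\nu=\infty$, play any fixed point.

**Light and early rounds.** Fix $t$ and $\beta=e^{-\lambda}$, and truncate all blocks and pieces at $t$. Put
$$a_s=e^{\lambda s}\|g_s\|,\qquad A_S=\Big(\sum_{s\in S}a_s^2\Big)^{1/2},\qquad A=A_{[1,t]} .$$
We may assume $A>0$. We must bound $\sum_{s\le t}e^{\lambda s}\langle g_s,x_s-u\rangle$ by $O((T\ln T)^{1/4})A$. Round $s$ contributes at most $a_s$ to this sum.

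Call $s$ *heavy* if $a_s\ge A/T$, and *light* otherwise. Any set of light rounds contributes at most $A$. There is a heavy round, since $\max_sa_s\ge A/\sqrt T$; let $s_0$ be the first. Blocks that start before $s_0+W$ contain at most $W+w$ heavy rounds in total. These rounds contribute at most $\sqrt{W+w}\,A$.

**Later blocks.** Let $B$ be a block that starts at or after $s_0+W$ and contains a heavy round. For nonzero gradients and $r<s$,
$$\frac{\ln(\|g_r\|/\|g_s\|)}{s-r}=\lambda+\frac{\ln(a_r/a_s)}{s-r}.$$
Taking $r=s_0$ and using $a_{s_0}\ge a_s/T$, we get $\lambda_s\ge\lambda-1/w$ for every $s\in B$. If $s$ is heavy, then $a_r\le Ta_s$ for all $r<s$, so $\lambda_s\le\lambda+1/w$.

After the first heavy round of $B$, the value $\nu_s$ is therefore a multiple of $1/w$ in $(\lambda-2/w,\,\lambda+1/w]$. At most three pieces of $B$ have such a value. Every round of $B$ outside these pieces is light, except possibly the first heavy round, which contributes at most $A_B$.

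Let $Q$ be one of these pieces, with value $\nu$. The weights $\omega_s=e^{(\lambda-\nu)s}$ are monotone and vary by a factor of at most $e^2$ on $Q$. Each set $\{s\in Q:\omega_s>y\}$ is an interval, so Lemma 2 gives
$$
\begin{aligned}
\sum_{s\in Q}e^{\lambda s}\langle g_s,x_s-u\rangle
&=\int_0^{\max_Q\omega}\sum_{s\in Q:\,\omega_s>y}\langle e^{\nu s}g_s,x_s-u\rangle\,dy\\
&\le\max_Q\omega\cdot\Big(2\sum_{s\in Q}e^{2\nu s}\|g_s\|^2\Big)^{1/2}\le\sqrt2\,e^2A_Q .
\end{aligned}
$$
These pieces and the first heavy round together contribute at most $(\sqrt6e^2+1)A_B\le20A_B$. By Cauchy–Schwarz over the blocks, the whole sum is at most
$$\big(1+\sqrt{W+w}+20\sqrt{\lceil T/w\rceil}\big)A=O\big((T\ln T)^{1/4}\big)A .$$
Multiplying by $e^{-\lambda t}$ completes the proof. ∎

## E Proof of Theorem 6

Use blocks of length $w=\lceil T^{1/3}\rceil$. Let $H_t$ be the largest gradient norm seen before round $t$ in the current block or the preceding one, or $0$ if there is none. As in Cutkosky (2019), clip $g_t$ to
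$$\tilde g_t=g_t\min\{1,H_t/\|g_t\|\}.$$
For each integer $i$, keep a separate copy of the learner of Lemma 3. Copy $i$ plays, and receives $\tilde g_t$, exactly when $H_t\in(2^{i-1},2^i]$. If $H_t=0$, play any fixed point.

Fix $I$. Set aside its rounds up to the end of its first complete block, or all of $I$ if it contains no complete block. There are at most $\min\{|I|,2w\}$ such rounds, so they contribute at most $L_I\sqrt{2w|I|}\le2T^{1/6}L_I\sqrt{|I|}$.

The remaining rounds have $H_t\le L_I$ and meet at most $|I|/w$ blocks. Within each block, the errors $\|g_t-\tilde g_t\|=\max\{H_t,\|g_t\|\}-H_t$ telescope to at most $L_I$. Clipping therefore costs at most $L_I|I|/w\le T^{1/6}L_I\sqrt{|I|}$.

The remaining rounds assigned to copy $i$ are consecutive in that copy's own time, and all its inputs have norm at most $2^i$. Its regret on the clipped gradients is at most $K2^i(\sqrt{|I|}+1)\le2K2^i\sqrt{|I|}$. Only copies with $2^i<2L_I$ are used on these rounds, so together they contribute at most $8KL_I\sqrt{|I|}$. Adding the three bounds proves the theorem. ∎

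## F Auxiliary Lemmas

These lemmas are standard in substance, and we prove them to fix the constants. They hold for arbitrary sequences of vectors $g_t$ on a convex compact set of diameter at most $1$.

**Lemma 1** (Zinkevich, 2003). *Let $w_{t+1}=\Pi(w_t-\eta_tg_t)$, where $\eta_t>0$ is nonincreasing on $[a,b]$. Then*
$$\sum_{t=a}^b\langle g_t,w_t-u\rangle\le\frac1{2\eta_b}+\frac12\sum_{t=a}^b\eta_t\|g_t\|^2 .$$

*Proof.* Projection is nonexpansive, so
$$\langle g_t,w_t-u\rangle\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2 .$$
Sum by parts, using $\|w_t-u\|\le1$. ∎

**Lemma 2** (adaptive gradient descent; cf. Duchi et al., 2011). *Start at round $s$ and use $\eta_t=(2V_{[s,t]})^{-1/2}$, without moving while $V_{[s,t]}=0$. On every interval $[a,b]$ with $a\ge s$, the regret is at most $\sqrt{2V_{[s,b]}}$.*

*Proof.* Rounds with $V_{[s,t]}=0$ contribute nothing. Apply Lemma 1 to the others, and use $\|g_t\|^2/\sqrt{V_{[s,t]}}\le2(\sqrt{V_{[s,t]}}-\sqrt{V_{[s,t-1]}})$. ∎

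The last lemma is a bound of the type obtained by Cutkosky (2020). Its proof uses multiplicative weights with several learning rates, as in Gaillard et al. (2014).

**Lemma 3** (the slow learner). *There is an algorithm, needing no bound on the gradients, whose regret on every interval $I=[a,b]\subseteq[1,T]$ is at most $K(\sqrt{V_I}+G_b)$, where $K=60\ln T$.*

*Proof.* Let $\Lambda=2\ln T\ge1$ and $k=\lceil\log_2T\rceil\le\min\{T,2\Lambda\}$.

First suppose that a bound $H>0$ on the gradient norms is known. In each round $s$, start a copy $w^s$ of the method of Lemma 2. For $j=1,\dots,k$, give it a weight $P_{s,j}=1$ and a rate $\eta_j=2^{-j}/H$. In round $t$, play and update by
$$
z_t=\frac{\sum_{s\le t,\,j}\eta_jP_{s,j}w_t^s}{\sum_{s\le t,\,j}\eta_jP_{s,j}},\qquad
P_{s,j}\leftarrow P_{s,j}\big(1+\eta_j\langle g_t,z_t-w_t^s\rangle\big).
$$
The weights stay positive, and the choice of $z_t$ makes each update preserve their sum. Hence every weight is at most $Tk\le e^\Lambda$. Taking the logarithm of $P_{a,j}$ after round $b$ gives
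$$\sum_{t\in I}\langle g_t,z_t-w_t^a\rangle\le\Lambda/\eta_j+\eta_jV_I .$$
The number $M=\max\{H,\sqrt{V_I/\Lambda}\}$ lies in $[H,2^kH]$, so some $j$ has $M\le1/\eta_j\le2M$. With this $j$ and Lemma 2, the regret on $I$ is at most
$$2\Lambda H+5\sqrt{\Lambda V_I}. \tag{8}$$

If no bound is known, begin with $H=0$ and play any fixed point. Whenever $\|g_t\|>H$, set $H=2\|g_t\|$ and restart the procedure above from round $t+1$. The gradient norms at these restart rounds more than double each time, so those in $I$ contribute at most $2G_b$.

The other rounds of $I$ split into segments on which $H$ is constant. Number them from the last one backwards. Segment $i$ has bound $H_i\le2^{2-i}G_b$, and its squared gradient norms sum to some $V_i\le TH_i^2$. Therefore $\sum_iH_i\le4G_b$, and
$$\sum_i\sqrt{V_i}\le\sqrt{kV_I}+\sqrt T\sum_{i>k}H_i\le\sqrt{kV_I}+4G_b .$$
Summing (8) over the segments, the regret on $I$ is at most
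$$\big(2+8\Lambda+20\sqrt\Lambda\big)G_b+5\sqrt{\Lambda kV_I}\le30\Lambda\big(\sqrt{V_I}+G_b\big),$$
which is the stated bound. ∎
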